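# SOLUTION SETS OF PIECEWISE LINEAR CONIC INEQUALITIES WITH STABLE GLOBAL ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subsets of $\mathbb R^n$ are solution sets of a piecewise linear conic inequality whose global error bound is stable under small affine perturbations. The ordering cone is any finite-dimensional closed convex cone that is not a subspace. If it has nonempty interior, a nonempty polyhedral set, bounded or not, is such a solution set exactly when it satisfies a John-type condition. If it has codimension $q\ge1$, a nonempty bounded polyhedral set is such a solution set exactly when its dimension is at most $n-q$ and, for $q\le2$, equals $n-q$ at every point.

**Keywords.** Global error bound; Piecewise linearity; Solution set; Stability.

## 1. Introduction

Let $K$ be a closed convex cone in $\mathbb R^m$, and write $y\le_Kz$ if $z-y\in K$. A function $f:\mathbb R^n\to\mathbb R^m$ is piecewise linear (PL) if it is affine on each of finitely many convex polyhedra covering $\mathbb R^n$. We study the inequality

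$$\text{(PLCIE)}\qquad f(x)\le_K0,$$

whose solution set is $S(f,K):=f^{-1}(-K)$. For a linear operator $T$ and a vector $b$, put $f_{Tb}(x):=f(x)+Tx-b$. We call $f$ *stable* if there are $\kappa,\delta>0$ such that

$$d(x,S(f_{Tb},K))\le\kappa\,d(f_{Tb}(x),-K)\quad\forall x\in\mathbb R^n\tag{1.1}$$

whenever $\|T\|+\|b\|<\delta$. Here $d(x,\emptyset)=+\infty$. The linear case goes back to Luo and Tseng [1].

**Theorem 1.1.** *For $K=\mathbb R^m_+$, the function $x\mapsto Ax-a$ is stable if and only if either $Ax<0$ has a solution, or $Ax<a$ has a solution and $\{x:Ax\le a\}$ is bounded.*

Zheng and Ng [2] extended this to solid cones in Banach spaces. Yang and Zheng [3] gave sufficient conditions for PL functions. In their nonconvex theorems, a strict inequality must be solvable on every piece or on its recession cone. Gowda [4] and Dolgopolik [5] characterized global error bounds for a fixed PL function, and Franek and Krčál [6] studied whether solvability survives uniform perturbations.

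All these results test a given function. But a set has many PL descriptions, and an unstable one may have a stable replacement. This suggests the following question: *Which sets are of the form $S(f,K)$ with $f$ piecewise linear and stable?*

A *polyhedral set* will mean a finite union of convex polyhedra. Assuming that $K$ is not a subspace, we answer the question for nonempty polyhedral sets $S$ in two cases. Put $q:=m-\dim K$.

- If $q=0$, such an $f$ exists exactly when every $x\in S$ is the tip of a twisted cone in $S$ of length comparable to $1+\|x\|$ (Theorem 3.1). Allowing all Lipschitz functions gives no further polyhedral sets.
- If $q\ge1$ and $S$ is bounded, the only obstructions are dimensional (Theorem 4.1). We need $\dim S\le n-q$, and for $q\le2$ the set must have dimension $n-q$ at every point.

The second result contrasts with the smooth theory, where the Mangasarian–Fromovitz condition makes the feasible set a topological manifold with boundary [7]. A stable system of $q$ PL equations and one PL inequality can have any compact polyhedral set of pure codimension $q$ as its solution set, however singular, knotted or nonorientable. We know of no earlier characterization of these sets. We do not classify solution sets when $K$ is a subspace, nor unbounded ones when $q\ge1$.

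Several ideas are borrowed. Lemma 2.1 uses the standard slope argument for error bounds [8], and condition (J) below adapts that of John [9]. Turning a region inside out to make a map open is in the spirit of Alexander [10]. Related constructions produce continuous open maps [11] and remove definite folds [12]. The use of the Hopf map to obtain small zero sets is classical [13, Section 11].

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Throughout, $K$ is not a subspace. Let $V:=K-K$ and identify $V^\perp$ with $\mathbb R^q$. Fix $e$ with $e+B_V\subset K$, where $B_V$ is the closed unit ball of $V$. Then $e\notin-K$ and $\|e\|\ge1$.

We use the language of PL topology from [14], including collars and general position, and the following facts.

**(P1)** Let $X$ be a closed PL $k$-manifold. Suppose two compact PL $k$-submanifolds both contain a compact polyhedron $A$ in their interiors and collapse to $A$. Then a PL homeomorphism of $X$ carries one onto the other [14, 3.24 and 3.30].

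**(P2)** The closed complement of a PL $q$-ball in a PL $q$-sphere is a PL ball. For $q\ge2$, two orientation-preserving PL embeddings of a finite disjoint union of $q$-balls in the sphere differ by a PL homeomorphism of the sphere [14, 3.13 and 3.34].

**(P3)** The Hopf fibration $S^3\to S^2$, which is an open map, has a simplicial model [15].

The next lemma reduces stability to the absence of certain local minimizers.

**Lemma 2.1.** *Let $g:\mathbb R^n\to\mathbb R^q$ and $h:\mathbb R^n\to\mathbb R$ be PL, with $S:=\{g=0,\ h\le0\}\ne\emptyset$. Suppose there is $a>0$ such that the following hold whenever $\max\{\|g(x)\|,h(x)\}\le a(1+\|x\|)$:*

*(i) $x$ is not a local minimizer of $\langle\nu,g\rangle$ for any $\nu\ne0$;*

*(ii) if also $h(x)\ge-a(1+\|x\|)$, then $x$ is not a local minimizer of $\langle\nu,g\rangle+\mu h$ for any $\nu\in\mathbb R^q$ and $\mu>0$.*

*Then $f:=g+he$ is stable and $S(f,K)=S$.*

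*Proof.* The equality is clear. Put $a_1:=\frac a2\min\{1,d(e,-K)\}$. We claim that there is $c>0$ with the following property. If $p\in-K$, $\|f(x)-p\|\le a_1(1+\|x\|)$ and $y^*$ is a unit normal to $-K$ at $p$, then

$$\langle y^*,f'(x;u)\rangle\le-c\quad\text{for some unit vector }u.\tag{2.1}$$

Indeed, $\|g(x)\|$ and $h(x)d(e,-K)$ are at most $\|f(x)-p\|$, so the hypothesis applies to $x$. Write $y^*=\nu+v$ with $\nu\in V^\perp$ and $v\in V$, and put $\mu:=\langle v,e\rangle$. Since $y^*$ is nonnegative on $K$, we have $\mu\ge\|v\|$, whence $\|\nu\|+\mu\ge1$. If $h(x)<-a(1+\|x\|)$, then $p\in-\operatorname{ri}K$ and $v=0$.

In every case, therefore, $\langle y^*,f\rangle=\langle\nu,g\rangle+\mu h$ has a negative directional derivative at $x$. Only finitely many functions $(g,h)'(x;\cdot)$ occur, and in each of (i) and (ii) the normalized multipliers, including those with $\mu=0$, form a compact set. This gives (2.1).

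Let $\varepsilon:=\min\{a_1/4,c/6\}$, let $\|T\|+\|b\|<\varepsilon$, and put $\psi:=d(f_{Tb}(\cdot),-K)$. Suppose that $0<\psi(z)\le2\varepsilon(1+\|z\|)$. Applying (2.1) to the projection $p$ of $f_{Tb}(z)$ on $-K$ gives $\psi'(z;u)\le-c/2$ for a unit vector $u$.

Now let $\psi(x)\le\varepsilon(1+\|x\|)$, and let $z$ minimize $\psi+\frac c3\|\cdot-x\|$. Then

$$\psi(z)\le\psi(x),\qquad \|z-x\|\le\tfrac3c\psi(x)\le\tfrac12(1+\|x\|).$$

Thus $\psi(z)\le2\varepsilon(1+\|z\|)$, and minimality forces $\psi(z)=0$. So (1.1) holds at $x$ with constant $3/c$.

This applies in particular to a fixed point of $S$. Hence $S(f_{Tb},K)$ contains a point of norm at most some $R$ independent of $(T,b)$. If $\psi(x)>\varepsilon(1+\|x\|)$, it follows that

$$d(x,S(f_{Tb},K))\le\|x\|+R\le(1+R)\psi(x)/\varepsilon.\qquad\square$$

## 3. Solid Case

In this section $q=0$. Consider the following condition on a set $S\subset\mathbb R^n$.

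**(J)** There is $c>0$ such that every $x\in S$ is the initial point of a 1-Lipschitz curve $\gamma:[0,c(1+\|x\|)]\to\mathbb R^n$ with $B(\gamma(t),ct)\subset S$ for all $t$.

**Theorem 3.1.** *Let $K\ne\mathbb R^m$ have nonempty interior, and let $S\subset\mathbb R^n$ be a nonempty polyhedral set. The following are equivalent:*

*(i) $S=S(f,K)$ for a stable Lipschitz function $f$;*

*(ii) $S$ satisfies* (J)*;*

*(iii) $S=S(f,K)$ for a stable PL function $f$.*

*Proof.* Clearly (iii) implies (i).

(i)⇒(ii). Put $\lambda:=\kappa\|e\|$, and decrease $\delta$ so that $\lambda\delta\le1/2$. Suppose that

$$f(x)\le_K-te,\qquad 0\le t\|e\|\le\tfrac\delta4(1+\|x\|),\qquad 0<s\|e\|<\tfrac\delta2.$$

Choose a unit vector $x^*$ with $\langle x^*,x\rangle=\|x\|$, and set

$$T:=\frac{t\langle x^*,\cdot\rangle}{1+\|x\|}\,e,\qquad b:=-\frac{t}{1+\|x\|}\,e-se.$$

Then $\|T\|+\|b\|<\delta$ and $Tx-b=(t+s)e$. By (1.1), some $x'\in S(f_{Tb},K)$ satisfies $\|x'-x\|\le\lambda s$. Since $\|T(x'-x)\|\le s/2$, we obtain $f(x')\le_K-(t+s/2)e$.

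Starting from $x_0\in S$, iteration gives points $x_j$ with

$$\|x_{j+1}-x_j\|\le\lambda s,\qquad f(x_j)\le_K-(js/2)e.$$

The iteration continues as long as $j\lambda s\le c_0(1+\|x_0\|)$, where $c_0:=\kappa\delta/4$. Let $s\to0$. By the Arzelà–Ascoli theorem, there is a 1-Lipschitz curve $\gamma$ on $[0,c_0(1+\|x_0\|)]$ with $\gamma(0)=x_0$ and $f(\gamma(t))\le_K-\frac t{2\lambda}e$. If $L>0$ is a Lipschitz constant of $f$, then $B(\gamma(t),t/(2\lambda L))\subset S$. This proves (J).

(ii)⇒(iii). Let $\widehat S$ be the closed cone generated by $S\times\{1\}$. Subdivide $\mathbb R^n\times\mathbb R_+$ into a simplicial fan such that $\widehat S$ is a union of its cones. Call a cone of the fan *ideal* if it lies in $\mathbb R^n\times\{0\}$, and *proper* otherwise. Let $\rho^\infty$ be the largest ideal face of $\rho$. Call $\rho$ *inner* if all cones containing it lie in $\widehat S$. The *carrier* of a point is the cone containing it in its relative interior.

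*Claim.* Let $\rho$ be inner and proper, with $\rho^\infty\neq\{0\}$. Then there is a sequence of inner proper cones containing $\rho^\infty$ that starts at $\rho$, has consecutive terms comparable by inclusion, and ends at a cone $\rho'$ with $\rho'^\infty$ inner.

To see this, take $(x_0,1)\in\operatorname{ri}\rho$ and $(u,0)\in\operatorname{ri}\rho^\infty$ with $\|u\|=1$. Follow the curve given by (J) from $x_0+su$ for time $\varepsilon s$, and call its end point $z_s$. If $\varepsilon>0$ is small and $s$ is large, the carriers of the points $(\gamma(t),1)$ contain $\rho^\infty$. They are inner because the curve lies in $\operatorname{int}S$. Thus $\rho$ is joined to the carrier of $(z_s,1)$ by a sequence of the required kind.

Along a subsequence, $(z_s,1)/s$ converges to a nonzero point $(u',0)$. Let $\tau$ be its carrier. If a proper cone contains $\tau$, its relative interior contains points $(x''+su',1)$ with $x''$ fixed. For large $s$ in the subsequence,

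$$x''+su'\in B(z_s,c\varepsilon s)\subset S.$$

So every such cone lies in $\widehat S$, and $\tau$ is inner. The carrier of $(z_s,1)$ contains $\tau$ for large $s$, which proves the claim.

Let $\ell(\rho)$ be the least length of such a sequence. For each nonzero cone choose $\hat\rho\in\operatorname{ri}\rho$, with last coordinate $1$ if $\rho$ is proper. These vectors define a barycentric subdivision of the fan. Define $\hat h$ on $\widehat S$, linear on the cones of this subdivision, as follows:

- $\hat h(\hat\rho)=0$ if $\rho$ is not inner;
- the values $\hat h(\hat\rho)$ for inner $\rho$ are negative and pairwise distinct;
- among inner proper cones with nonzero ideal face, the value decreases when $\dim\rho^\infty$ increases, and for equal dimensions it decreases when $\ell(\rho)$ decreases.

Put $h(x):=\hat h(x,1)$ on $S$ and $h(x):=\min_{z\in S}|x-z|$ off $S$. Both formulas vanish on $\partial S$. Hence $h$ is PL and $\{h\le0\}=S$. There is no local minimizer outside $S$.

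Let $x\in S$ be a local minimizer. Then $(x,1)$ is a combination, with positive coefficients, of $\hat\rho_0,\dots,\hat\rho_j$ for a chain $\rho_0\subsetneq\dots\subsetneq\rho_j=:\rho$. By (J), $S$ is the closure of its interior. So $\rho$ is a face of a full-dimensional cone $\rho''\subset\widehat S$, which is inner. If $\rho$ were not inner, moving towards $\hat\rho''$ would decrease $h$. Thus $\rho$ is inner.

Moreover, $h$ is constant on the cell containing $x$. Hence $\rho_0,\dots,\rho_{j-1}$ are ideal and not inner. Suppose that $j\ge1$. If $\rho^\infty$ is inner, moving in the direction of its chosen vector decreases $h$. Otherwise let $\rho'$ be the second term of a shortest sequence in the claim. Then $\rho'$ can be inserted into the chain, and $\hat h(\hat\rho')<\hat h(\hat\rho)$. Moving in the direction $\hat\rho'-\hat\rho$ decreases $h$. Both cases are impossible, so $j=0$.

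Thus $h$ has finitely many local minimizers, all with negative values. Lemma 2.1 applies for small $a$. $\square$

The alternative in Theorem 1.1 therefore reflects a property of the solution set, which no Lipschitz reformulation can remove.

**Corollary 3.1.** *Let $K$ be as in Theorem 3.1. A nonempty convex polyhedron is the solution set of a stable Lipschitz function if and only if it is bounded with nonempty interior or its recession cone has nonempty interior.*

*Proof.* In the two stated cases, (J) is obtained by moving towards an interior point or along an interior recession direction, respectively. Conversely, (J) gives an interior point. If the set is unbounded, take solutions $x_j$ with $\|x_j\|\to\infty$ and divide the last balls in (J) by $\|x_j\|$. A limit is a ball in the recession cone. $\square$

For nonconvex sets, the recession directions do not decide the matter.

**Example 3.1.** For $0<r\le1$, let

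$$S_r:=\{x\in\mathbb R^3:x_2\le0\}\cup\{x\in\mathbb R^3:|x_1|+|x_2-r|\le1\}.$$

For $r<1$, curves can pass from the prism into the half-space, and (J) holds. For $r=1$, a curve starting inside the prism cannot leave it through $\operatorname{int}S_1$, and the prism contains no large balls. Hence $S_1$ has no stable Lipschitz description.

## 4. Nonsolid Case

From now on $q\ge1$, and $C:=[-1,1]^q$. We construct stable systems on the links of the faces of the prescribed set, using the following notions.

A PL function $g$ from a polyhedron to $\mathbb R^q$ is *good* at $x$ if $x$ is not a local minimizer of $\langle\nu,g\rangle$ for any $\nu\ne0$ with $\langle\nu,g(x)\rangle\le0$. It is *weakly good* at $x$ if this holds for all $\nu\neq0$ with $\langle\nu,g(x)\rangle=0$. Either property passes from a subpolyhedron containing $x$ to the whole polyhedron.

Openness at $x$ implies goodness. So does the following condition:

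$$\begin{gathered}|g(x)|=r>0,\text{ and the image of every neighborhood of }x\\ \text{contains a neighborhood of }g(x)\text{ in }\{|y|\ge r\}.\end{gathered}\tag{4.1}$$

Indeed, if $\langle\nu,g(x)\rangle<0$, move radially outwards. If $\langle\nu,g(x)\rangle=0$, rescale $g(x)-\varepsilon\nu$ to norm $r$. The latter argument also shows that an open map into $\partial C$ is weakly good.

Let the domain of $g$ be a PL $k$-manifold. A *source of radius $r>0$* is an open subset $\Omega$ of its interior together with a PL function $w:\Omega\to\mathbb R^{k-q}$. We require $(g,w)$ to map $\Omega$ homeomorphically onto an open subset of $\mathbb R^k$ containing $\{|y|=r\}\times\{0\}$.

**Lemma 4.1.** *Let $q\ge2$, and let $M$ be a PL $q$-sphere with the interiors of finitely many, and at least one, disjoint PL $q$-balls removed. Suppose $g$ maps each component of $\partial M$ onto $\partial C$ by a PL homeomorphism. Then $g$ has a PL extension to $M$ that is good at all interior points and has a source.*

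*Proof.* Orient $M$. Suppose $g$ preserves orientation on $l_+$ boundary components and reverses it on $l_-$. Fix a $(q-1)$-simplex $J\subset\{1/2<|y|<3/4\}$. For $l\ge1$, cut $l$ copies of $C$ along $J$ and reglue them cyclically. The result $M_l$ is a sphere with $l$ holes, and its projection to $C$ is a branched covering, hence open.

If one of $l_\pm$ is zero, let $M^*:=M_{l_++l_-}$. Otherwise, remove $\{|y|<1/2\}$ from one sheet of $M_{l_+}$ and one sheet of $M_{l_-}$, and identify the two new boundaries to obtain $M^*$. The projection then has opposite orientations on the two parts and satisfies (4.1) along the seam.

By (P2), there is a PL homeomorphism $M\to M^*$ whose composition with the projection extends $g$. A neighborhood of $\{|y|=7/8\}$ in one sheet is a source. $\square$

The next lemma is the main step. We join each possibly bad face to a source by a ribbon, and turn a thickening of the ribbon inside out.

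**Lemma 4.2.** *Let $k>q\ge2$, and let $M$ be a compact connected PL $k$-manifold. Suppose the PL function $g:\partial M\to\mathbb R^q$ is weakly good everywhere and has a source. Then $g$ has a PL extension to $M$ that is good at all interior points and has a source.*

*Proof.* **Step 1: a generic extension.** Let $(\Omega,w_0)$ be the given source, of radius $2r_1$. Choose $s_0\in(0,1/2)$ with $s_0\max|g|<r_1$. Identify a collar of $\partial M$ with the truncated cone

$$\{sb:b\in\partial M,\ s_0\le s\le1\},$$

and put $g(sb):=sg(b)$, which is PL. Let $M'$ be the closed complement of the collar. Extend $g$ to a PL function on $M'$ with $|g|<r_1$.

For $s_0<s<1$, the function $g$ is good at $sb$: increase $s$ if $\langle\nu,g(b)\rangle<0$, and use weak goodness if $\langle\nu,g(b)\rangle=0$.

The formula $w(sb):=(sw_0(b),s-\frac12)$ defines a source of radius $r_1$. Its chart $(g,w)$ therefore covers a set

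$$\{r_0\le|y|\le r_3\}\times[-\eta,\eta]^{k-q},\qquad 0<r_0<r_1<r_3.$$

Let $W$ be the corresponding subset of $M$, and fix $r_2\in(r_1,r_3)$. A segment of the cone joins $M'$ to $\operatorname{int}W$ within $\{|g|<r_1\}$. Hence $M'$ has a connected open neighborhood $O$ that meets $\operatorname{int}W$ and whose closure lies in $\operatorname{int}M\cap\{|g|<r_1\}$.

Triangulate $M$ so that $M'$ is a subcomplex, $g$ is affine on simplices, and $w$ is affine on the simplices near $W$. Take the triangulation so fine that no simplex meets both $\partial M$ and $\overline O\cup W$.

Now perturb the values of $g$ slightly at the vertices off $\partial M$. Arrange that any $q+1$ of these values are affinely independent and any $q$ are linearly independent.

Failure of goodness on an open simplex means that some unit vector $\nu$ makes $\langle\nu,g\rangle$ a nonpositive constant on it and no smaller at the vertices of its star. This is a closed condition on the vertex values. Hence good simplices remain good. The chart near $W$ and the properties of $O$ also persist, with $W$ redefined by the perturbed chart.

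On simplices of dimension at least $q$ that miss $\partial M$, the function $g$ now has rank $q$. Consequently, every interior point at which $g$ is not good lies in a $(q-1)$-simplex $\tau$ of $M'$. Moreover, $0\notin g(\tau)$. We treat all these simplices simultaneously.

**Step 2: ribbons.** Write $w=(w',w'')$, where $w''$ is the last coordinate. Choose distinct numbers $s_\tau\in(-\eta,\eta)$ and a small $\eta'>0$. In the chart on $W$, put

$$H^0_\tau:=\{r_1\le|y|\le r_2,\ |w'|\le\eta'(r_2-|y|),\ w''=s_\tau\}.$$

This is a $(k-1)$-manifold. It collapses to an interior sphere $A:=\{|y|=r_*,\ w'=0\}$, where $r_1<r_*<r_2$. Its boundary contains the sphere $A_2:=\{|y|=r_2,\ w'=0\}$.

Choose a $k$-simplex $D_\tau\subset M'$ containing $\tau$. Let $U_\tau$ consist of the interior points of $D_\tau$ whose barycentric coordinates at the vertices of $\tau$ exceed all their other coordinates. The sets $U_\tau$ are convex and pairwise disjoint.

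The $(k-2)$-skeleton and $g^{-1}(0)$ have codimension at least two in $O\cup W$. Since $k\ge3$ and $q\ge2$, general position gives pairwise disjoint simple polygonal arcs $\alpha_\tau\subset O\cup W$ with these properties:

- $\alpha_\tau$ starts on $H^0_\tau\cap\{|y|=r_1\}$ and ends with a segment from $U_\tau$ to the barycenter of $\tau$;
- between its end points it satisfies $0<|g|<r_1$, misses the $(k-2)$-skeleton, and crosses facets transversally;
- $g$ is locally injective on $\alpha_\tau$, and injective on the convex hull of $\tau$ and the last segment.

We drop the index $\tau$ where possible. Continue the chart $(g,w)$ along $\alpha$ to a local PL homeomorphism $\chi$ into $\mathbb R^k$ whose first $q$ coordinates are $g$. This is done one simplex at a time. Since $g$ has rank $q$ on each facet crossed, the new vertex $v$ can be placed over $g(v)$ on the far side of that facet's image. Near the last segment, $\chi$ is the restriction of an affine map on $D_\tau$. Let $\iota$ denote the first $k-1$ coordinates of $\chi$.

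Choose a hyperplane of $D_\tau$ that contains $\tau$ and the last segment and on which $\iota$ is injective. In it take a $(k-1)$-simplex $H^2:=\tau*\beta$. Here $\beta\subset U_\tau$ is a $(k-q-1)$-simplex with one vertex on the last segment. Choose $\beta$ so close to the barycenter of $\tau$ that $0<|g|<r_1$ on $H^2$ and $H^2$ meets the arcs only in a terminal segment of its own arc. Let $\alpha'$ be the closure of the rest of that arc.

The map $\iota$ is locally injective on $\Gamma:=H^0\cup\alpha'\cup H^2$. Thus, near each short subarc of $\alpha'$, the set $\chi(\Gamma)$ is the graph of a PL function on a subpolyhedron of $\mathbb R^{k-1}$. Extend these functions to neighborhoods, successively, each agreeing with the preceding one near the common end point. Their graphs give a $(k-1)$-manifold around $\alpha'$ on which $\iota$ is a local homeomorphism.

In this manifold, take a thin regular neighborhood $H^1$ of $\alpha'$ in the closed complement of $H^0\cup H^2$. It is a ball attached to each of $H^0$ and $H^2$ along a boundary ball. Hence

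$$H:=H^0\cup H^1\cup H^2$$

is a compact $(k-1)$-manifold that collapses to $A$. The map $\iota$ is locally injective on $H$, we have $\tau\subset\partial H$, and $0<|g|<r_2$ on $H\setminus A_2$.

Choose beforehand a PL function $u$ on $M$ that is $0$ on $H^0$, is $1$ on $H^2$, and increases strictly along $\alpha'$. Then $(\iota,u)$ is injective on $\Gamma$. By local injectivity, it is injective on $H$ once $H^1$ is thin enough.

**Step 3: two embeddings of a lens.** Take a PL function $\phi\ge0$ on $H$ that vanishes exactly on $\partial H$, and set

$$E:=\{(x,s)\in H\times\mathbb R:|s|\le\phi(x)\}.$$

This is a PL $k$-manifold collapsing to $A$. Define $j:E\to M$ by moving $x$ by $s$ in the last coordinate of $\chi$. Define $j':E\to\mathbb R^k$ by

$$j'(x,s):=(\iota(x),u(x)+s).$$

After multiplying $\phi$ by a small constant, both maps are embeddings. Near $\tau$, the image $j(E)$ stays in $\tau\cup U_\tau$, because $\phi$ is bounded by a small multiple of the distance to $\tau$. The sets $j(E)$ belonging to different simplices lie in $\operatorname{int}M$ and meet only in those simplices, hence only at boundary points. If $\pi:\mathbb R^k\to\mathbb R^q$ is the projection, then $g\circ j=\pi\circ j'$.

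Choose $0<\varepsilon<\min_H|g|$ and put

$$Z:=\{(y,w):|w|\le R\min(|y|-\varepsilon,\ r_2-|y|)\}.$$

For large $R$ we have $j'(E)\subset\operatorname{int}Z\cup j'(A_2)$. Let $X$ be the double of the PL manifold $Z$, with $Z$ as its first half. The projection induces an open PL map

$$\bar\pi:X\to Y:=\{\varepsilon\le|y|\le r_2\}.$$

The preimage of $\{|y|=r_2\}$ is exactly $j'(A_2)$.

Let $E^*:=X\setminus\operatorname{int}j'(E)$. We claim that $\bar\pi:E^*\to Y$ is open. Only boundary points of $j'(E)$ need attention. At points of $j'(A_2)$, use the second half of $X$, which lies in $E^*$. Any other boundary point lies locally on the graph of $u+\phi$ or $u-\phi$ over a subset of $\mathbb R^{k-1}$. Extend that function continuously to a full neighborhood. The extended graph lies locally in $E^*$ and projects onto a neighborhood in $\mathbb R^q$. This proves the claim.

**Step 4: turning the lens inside out.** Both $j'(E)$ and $Z$ contain $j'(A)$ in their interiors and collapse to it. By (P1), a PL homeomorphism $\Phi$ of $X$ carries $j'(E)$ onto $Z$. Conjugate the involution exchanging the halves of $X$ by $\Phi$. This gives a PL homeomorphism $\Psi:j'(E)\to E^*$ that fixes the boundary pointwise.

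On each $j(E)$, replace $g$ by

$$\bar\pi\circ\Psi\circ j'\circ j^{-1}.$$

The boundary values are unchanged, so the resulting function is PL on $M$. Its restriction to $j(E)$ is open as a map into $Y$.

Consider a point of $j(E)$. If its value satisfies $\varepsilon<|y|<r_2$, the new function is open there. If $|y|=\varepsilon$, condition (4.1) holds. If $|y|=r_2$, the point lies in $j(A_2)$. Then $j(E)$ covers the inner side of its value, and the unchanged part $\{|y|\ge r_2\}$ of $W$ covers the outer side. So the function is open there too.

Interior points outside the lenses were already good, and the function is unchanged near them. Finally, the part of $W$ with $r_2<|y|<r_3$ contains a source. $\square$

The last lemma handles faces of excess codimension.

**Lemma 4.3.** *For $q\ge3$, there is an open PL map $\omega$ from a $q$-simplex onto $\partial C$.*

*Proof.* Join the map in (P3) with the identity of $S^{q-4}$, where $S^{-1}=\emptyset$. This gives an open simplicial map $S^q\to S^{q-1}$. Inside a top-dimensional simplex, remove the interior of a small $q$-simplex with no facet parallel to the fibers.

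The remainder is a PL ball by (P2). The map is still open on it, because through each boundary point passes a facet hyperplane that is transverse to the fibers and lies locally in the remainder. The image is open and closed, so it is the whole sphere. $\square$

A polyhedral set is of *pure dimension $d$* if it has dimension $d$ at each of its points.

**Theorem 4.1.** *Let $K\subset\mathbb R^m$ be a closed convex cone that is not a subspace, with $q:=m-\dim K\ge1$. Let $S\subset\mathbb R^n$ be a nonempty bounded polyhedral set.*

*(i) If $q\le2$, then $S=S(f,K)$ for a stable PL function $f$ if and only if $S$ is of pure dimension $n-q$.*

*(ii) If $q\ge3$, then $S=S(f,K)$ for a stable PL function $f$ if and only if $\dim S\le n-q$.*

*Proof.* **Necessity.** Let $g$ be the $V^\perp$-component of $f$. Triangulate a cube containing $S$ in its interior so that $f$ is affine on simplices and $S$ is a subcomplex. Let $\sigma$ be a maximal simplex of $S$.

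Apply (1.1) at a point of $\operatorname{ri}\sigma$, with $T=0$ and $b=-se$ for small $s>0$. This gives $z\in\operatorname{ri}\sigma$ with $f(z)\in-\operatorname{ri}K$. Near $z$, the set $S$ coincides with $g^{-1}(0)$. Using (1.1) with $b\in V^\perp$, we also see that $g$ is open near $z$.

Locally, $g$ is constant in the directions of $\sigma$. It therefore induces an open, positively homogeneous PL map

$$\Lambda:\mathbb R^l\to\mathbb R^q,\qquad l:=n-\dim\sigma,\qquad \Lambda^{-1}(0)=\{0\}.$$

Openness gives $l\ge q$. If $q=1<l$, then $\Lambda$ has constant sign off the origin, contradicting openness. If $q=2<l$, then $\Lambda$ has a continuous real-valued argument on the simply connected sphere $S^{l-1}$. This argument attains a maximum, again contradicting openness.

**Sufficiency.** Put $d:=n-q$. Triangulate a cube $Q$, centered at the origin and containing $S$ in its interior, so that $S$ is a full subcomplex. This means that each simplex meets $S$ in a single face or not at all. Let $S_0$ be the union of the proper faces of the $d$-simplices of $S$.

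*The links.* Star all simplices not contained in $S$ at their barycenters, in order of decreasing dimension. For a simplex $\sigma$ of $S$, let $L_\sigma$ be the union of the simplices spanned by the barycenters of chains

$$\sigma\subsetneq\rho_0\subsetneq\dots\subsetneq\rho_i,\qquad \rho_0\not\subset S.$$

Put $L:=\bigcup_\sigma L_\sigma$. For $b\in L$, there is a largest $\sigma$ with $b\in L_\sigma$, which we denote by $\sigma(b)$. It equals $\rho_0\cap S$ for the chain carrying $b$.

The link of $\sigma$ in $Q$ is a sphere of dimension $k:=n-\dim\sigma-1$. The polyhedron $L_\sigma$ is isomorphic to the closed complement, in this sphere, of a derived neighborhood of the link of $\sigma$ in $S$. Hence it is a PL $k$-manifold with

$$\partial L_\sigma=\bigcup_{\sigma'\supsetneq\sigma}L_{\sigma'}.$$

If $q\ge2$, it is connected, because the link in $S$ has codimension at least two.

We construct a PL function $g:L\to\mathbb R^q$ with two properties:

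(a) if $\sigma\not\subset S_0$, then $g$ maps $L_\sigma$ openly onto $\partial C$;

(b) if $\sigma\subset S_0$, then $g|_{L_\sigma}$ is good at all interior points of $L_\sigma$.

For the $d$-simplices $\sigma$, the sets $L_\sigma$ are disjoint $(q-1)$-spheres. Map each onto $\partial C$ by a PL homeomorphism.

Other simplices $\sigma\not\subset S_0$ occur only if $q\ge3$. Their links miss the spheres just considered. On these links, send the barycenter of $\rho$ to the vertex numbered $\max\{\dim\rho-d,0\}$ of a $q$-simplex, and extend affinely. Every maximal simplex of $L_\sigma$ contains barycenters of dimensions $d,\dots,n$, so this map is open on it. Composing with $\omega$ from Lemma 4.3 gives (a).

Now treat the simplices $\sigma\subset S_0$ in order of decreasing dimension. At each stage, $g$ is already defined on $\partial L_\sigma$. It is weakly good there, by (a) and (b) applied to $\sigma(b)$ at each point $b$.

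Suppose $q\ge2$. If $\dim\sigma=d-1$, apply Lemma 4.1. If $\dim\sigma<d-1$, then $\sigma$ is a facet of a simplex $\sigma'\subset S_0$. The source already constructed in $L_{\sigma'}$ is a source in $\partial L_\sigma$, so Lemma 4.2 applies.

Suppose $q=1$. Every component of $L_\sigma$ meets its boundary, which is a full subcomplex. List the interior vertices so that each vertex $v$ is adjacent to a boundary vertex or an earlier vertex $v'$. Put $g(v):=\theta g(v')$, choosing $\theta\in(0,1)$ so that this value is new, and extend affinely. All vertex values are nonzero. The edge to $v'$ makes $v$ good. Every other interior point lies in an open simplex on which $g$ is nonconstant. Thus (b) holds.

*The system.* Let $Q_1$ be the union of the simplices of the subdivision that miss $S$. It contains $L$ and $\partial Q$. Extend $g$ to a PL function on $Q_1$, and put $h:=1$ there.

On $S$, put $g:=0$. Let $h$ be affine on the barycentric subdivision of $S$, with value $0$ at the barycenters in $S_0$ and $-1$ at the others.

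Every remaining point of $Q$ has a unique representation

$$x=(1-t)z+tb,\qquad 0<t<1,\quad b\in L,\quad z\in\sigma(b).$$

Set

$$g(x):=tg(b),\qquad h(x):=(1-t)h(z)+t.\tag{4.2}$$

These functions are affine on the joins of suitable subdivisions of $S$ and $Q_1$, so they are PL. Extend them outside $Q$ by positive homogeneity from $\partial Q$.

If $g(b)=0$, then $\sigma(b)\subset S_0$ by (a), and (4.2) gives $h(x)=t>0$. Hence $\{g=0,\ h\le0\}=S$.

It remains to check Lemma 2.1. Since $h$ grows linearly at infinity, for small $a$ only points of $S$ and points with $t<1/4$ are concerned. In condition (ii) we may also assume $h(x)>-1/2$, which gives $h(z)>-1$; for $x\in S$, read $z=x$. Let $\mu\ge0$ and $(\nu,\mu)\ne0$. We find a descent of $\langle\nu,g\rangle+\mu h$ in each of three cases.

*Case 1: $x\in S$.* Take a maximal simplex $\sigma$ containing $x$. Then $\sigma\not\subset S_0$. If $\mu>0$, move towards the barycenter of $\sigma$. If $\mu=0$, move towards a point $b\in L_\sigma$ with $\langle\nu,g(b)\rangle<0$, which exists by (a).

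*Case 2: $t>0$ and $\sigma(b)\not\subset S_0$.* If $\mu>0$, move $z$ towards the barycenter of $\sigma(b)$. If $\mu=0$ and $\langle\nu,g(b)\rangle\ne0$, vary $t$. Otherwise move $b$ in $L_{\sigma(b)}$, using weak goodness.

*Case 3: $t>0$ and $\sigma(b)\subset S_0$.* With $z$ fixed, the function equals $t(\langle\nu,g(b)\rangle+\mu)$. If the second factor is nonzero, vary $t$. Otherwise $\nu\ne0$ and $\langle\nu,g(b)\rangle=-\mu\le0$. Since $b$ is an interior point of $L_{\sigma(b)}$, property (b) gives a descent.

By Lemma 2.1, $f:=g+he$ is stable and has solution set $S$. $\square$

Taking $K=\{0\}^3\times\mathbb R_+$ gives the following.

**Corollary 4.1.** *Every nonempty bounded polyhedral set of codimension at least three in $\mathbb R^n$ is the solution set of a stable system of three PL equations and one PL inequality.*

The final example shows that the assumption on $K$ cannot be dropped from Theorem 4.1.

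**Example 4.1.** Let $S$ be a nondegenerate closed segment in $\mathbb R^2$, and let $K=\{0\}\subset\mathbb R$. Then $q=1$ and $S$ is of pure dimension $n-q$. A continuous function with zero set $S$ has constant sign on the connected set $\mathbb R^2\setminus S$. So $f(x)=b$ has no solution when $b$ has the opposite sign, and $f$ is not stable. For $K=\{0\}\times\mathbb R_+$, which also has $q=1$, Theorem 4.1 realizes every finite polygonal graph in the plane without isolated vertices.
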